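# A Short Proof of Asymptotic Coverage for Replication Forecasts from Meta-Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tan, Margoni, Frank and Mathur forecast the estimate at a replication site with a prediction interval built from a weighted kernel density estimate (KDE). They showed that its limiting coverage is nominal when the population effects are normal and the heterogeneity estimate is consistent, and they bounded the coverage error in general by an $L^1$ distance. Their proof passes through consistency of the KDE, a perturbation analysis of the calibrated estimates, and convergence of quantiles. We replace these stages with one second-moment calculation, which compares two randomly chosen studies and applies Slutsky's lemma. The proof is self-contained and gives the full result. It also removes every rate condition, allows a data-dependent bandwidth, and halves the bound on the coverage error.

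## Highlights

### What is already known

- KDE-based prediction intervals for replication sites have an asymptotic coverage guarantee that accommodates moderators and publication bias.
- The existing proof uses root-$k$ consistent parameter estimates and a nonrandom bandwidth with $h\to0$ and $h\sqrt k\to\infty$, where $k$ is the number of studies.

### What is new

- The guarantee has a two-step proof that needs no theory of density estimation.
- Convergence in probability of the parameter estimates and the bandwidth is enough, at any rate.

### Potential impact for readers outside the field

- The proof can be checked after a first course in large-sample theory.
- The guarantee covers a bandwidth chosen from the data, provided it tends to zero in probability.

## 1. Introduction

A team planning a multisite replication would like to know what range of estimates to expect at each site. Li et al. [1] obtain such a range from a published meta-analysis. They move each published estimate to the site's moderator level, shrink it toward the fitted mean, and weight it to offset selective publication. They then smooth the resulting distribution and add the site's sampling error. Their main theorem (Proposition 2 of [1]) describes the limiting coverage of the central interval of this distribution.

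In this paper, we give a simpler proof of that theorem. The interval is unchanged, the hypotheses are weaker, and the bound is sharper.

### 1.1 Why Look for a Simpler Proof?

The only earlier proof known to us is in Appendix A.3 of [1]. After a preliminary step on the attainability of one hypothesis, it has four stages:

1. An infeasible KDE, computed at the limiting parameter values, is shown to be $L^1$ consistent, using a weighted extension of a theorem in Devroye and Györfi [2].
2. The feasible KDE is compared with the infeasible one through derivative bounds on the shrinkage factor and the kernel. The resulting error is $O_p\{1/(h\sqrt k)\}$, which is the source of the rate conditions.
3. Young's inequality transfers the convergence to the predictive density.
4. The estimated quantiles are shown to converge, and coverage follows.

This route estimates an entire density. Coverage, however, depends on a single number: the value of the predictive distribution function at the replication estimate. That number is a weighted average of bounded terms, each continuous in the parameters and the bandwidth, even at bandwidth zero. Its limit can therefore be found directly.

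### 1.2 Prediction Intervals and Estimated Parameters

Wang and Lee [3] proposed prediction intervals based on calibrated estimates, and Mathur and VanderWeele [4] extended calibration to meta-regression. Mathur and VanderWeele [5] also introduced the weighting correction for publication bias used here. Li et al. [1] combined these methods. The reweighting identity (A.1) and the calculation for normal effects both appear in [1], and we prove both again.

Two further ideas are classical. The first is to study coverage by evaluating the fitted distribution function at the future observation; see Beran [6] and the review by Tian et al. [7, Section 2.2]. The second is Hoeffding's [8] device of writing the square of an average as a product over two independent random draws. He used it for permutation tests, and Dümbgen and Zerial [9, Lemma 4.1] give a general version. Here the two draws are study indices.

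A conventional treatment of our average would first replace the estimated parameters by their limits, controlling the error uniformly over a shrinking neighborhood, as in Newey and McFadden [10, Lemma 4.3]. It would then apply the law of large numbers to the numerator and to the denominator. Hoeffding's device, applied to centered terms, does all of this in one calculation. None of the results cited in this subsection is assumed in our proof.

### 1.3 Contributions and Preview of Findings

The main contribution is the proof, which consists of one second-moment limit and one integral inequality. It yields three improvements without extra work. First, the parameter estimates need no convergence rate and the moderators need not be bounded. Second, the bandwidth may be random and arbitrarily small. Li et al. expected their result to extend to data-dependent bandwidths but did not prove this [1, Appendix A.3, Remark (iii)]. Third, the constant in the error bound falls from $1$ to $1/2$.

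### 1.4 Organization of the Paper

Section 2 defines the interval and states the result. Section 3 discusses its scope. The Appendix contains the complete proof.

## 2. Methods

### 2.1 Notation

A conducted study has population effect $\theta$, point estimate $\hat\theta$, known standard error $\sigma$, and a row vector of moderators $Z$ whose first entry is $1$. The meta-analysis contains $k$ published studies, indexed by $i$. From them we compute a coefficient estimate $\hat\beta$, a heterogeneity estimate $\hat\tau_c^2\ge0$, and a bandwidth $h\ge0$.

We fix one replication site and omit its index. It has moderator level $z$, population effect $\theta^{\mathrm{rep}}$, point estimate $Y$, and known standard error $s>0$. The standard normal distribution function is denoted by $\Phi$.

#### 2.1.1 Publication Bias Correction

A study is *affirmative* if its estimate is positive with a two-sided $p$-value below $0.05$. For a known selection ratio $\eta\ge1$, its weight is $\omega=1$ if it is affirmative and $\omega=\eta$ otherwise. The uncorrected models of [1] correspond to $\eta=1$. In the corrected models, $\hat\beta$ stands for the weighted coefficient estimate.

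We write $X=(\hat\theta,Z,\sigma,\omega)$ for the record of a generic *conducted* study, and $X_i=(\hat\theta_i,Z_i,\sigma_i,\omega_i)$ for that of the $i$th *published* study.

#### 2.1.2 Calibrated Estimate

For a record $x=(\hat\theta,Z,\sigma,\omega)$, a coefficient vector $b$, and a variance $v\ge0$, let

$$
T(x;b,v)=zb+\sqrt{\frac{v}{v+\sigma^2}}\,\bigl(\hat\theta-Zb\bigr).
$$

The calibrated estimate of study $i$ at moderator level $z$ is $\tilde\theta_i=T(X_i;\hat\beta,\hat\tau_c^2)$.

### 2.2 Prediction of a Replication Estimate

#### 2.2.1 Assumptions

We adopt the four assumptions of Li et al. in the form used in their appendix, omitting their boundedness requirements.

**(A1) Random-effects meta-regression.** Among conducted studies, $\theta=Z\beta+u$. The residual $u$ is independent of $(Z,\sigma)$ and has a density, mean zero, and variance $\tau_c^2>0$.

**(A2) Within-study normality.** We have $0<\sigma<\infty$, and given $(Z,\sigma,u)$ the error $e=\hat\theta-\theta$ is $N(0,\sigma^2)$.

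**(A3) Selection model.** For some $p\in(0,1]$, $\Pr(\text{published}\mid X)=p/\omega$. The records $X_1,X_2,\dots$ are independent draws from the distribution of $X$ given publication.

**(A4) Transportability and independence.** We have $Y=\theta^{\mathrm{rep}}+\varepsilon$, where $\theta^{\mathrm{rep}}$ is distributed as $z\beta+u$ and $\varepsilon\sim N(0,s^2)$ is independent of $\theta^{\mathrm{rep}}$. The estimate $Y$ is independent of the meta-analysis data.

#### 2.2.2 Prediction Interval

Convolving the weighted Gaussian KDE of the calibrated estimates with $N(0,s^2)$ gives the predictive distribution function

$$
\hat F(y)=\frac{1}{\sum_{i=1}^k\omega_i}\sum_{i=1}^k\omega_i\,\Phi\!\left(\frac{y-\tilde\theta_i}{\sqrt{h^2+s^2}}\right). \tag{2.1}
$$

For $0<\alpha<1$, the interval of Li et al. runs from the $\alpha/2$ quantile of $\hat F$ to its $1-\alpha/2$ quantile. Since $\hat F$ is continuous and strictly increasing, this interval is

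$$
\widehat{\mathrm{PI}}=\{y:\ \alpha/2\le\hat F(y)\le1-\alpha/2\}. \tag{2.2}
$$

Under publication bias, the probability limit $\tau_\dagger^2>0$ of $\hat\tau_c^2$ may differ from $\tau_c^2$. The limiting calibrated estimate of a conducted study is

$$
\tilde\theta^\dagger=T(X;\beta,\tau_\dagger^2)=z\beta+\sqrt{\frac{\tau_\dagger^2}{\tau_\dagger^2+\sigma^2}}\,(u+e). \tag{2.3}
$$

Given $(Z,\sigma,u)$, this variable is normal with positive variance, so it has a marginal density $g^\dagger$. Let $f$ denote the density of $z\beta+u$, the population effect at moderator level $z$.

**Proposition 1** (Asymptotic coverage). *Assume (A1)–(A4), and suppose that as $k\to\infty$,*

$$
(\hat\beta,\ \hat\tau_c^2,\ h)\xrightarrow{p}(\beta,\ \tau_\dagger^2,\ 0),\qquad\text{where }\tau_\dagger^2>0. \tag{2.4}
$$

*Then the coverage probability converges, and*

$$
\lim_{k\to\infty}\Pr\bigl(Y\in\widehat{\mathrm{PI}}\bigr)=1-\alpha+R,
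\qquad |R|\le\tfrac12\,\|g^\dagger-f\|_1 .
$$

*If $\tau_\dagger^2=\tau_c^2$ and $u$ is normal, then $R=0$.*

Appendix A.2 gives the proof.

*Remark.* Proposition 2 of [1] assumes that $\hat\beta-\beta$ and $\hat\tau_c^2-\tau_\dagger^2$ are $O_p(k^{-1/2})$, that $h\to0$, and that $h\sqrt k\to\infty$. These conditions imply (2.4). Its conclusion is the one above without the factor $1/2$. Proposition 1 therefore contains it, for both the corrected and the uncorrected models.

## 3. Discussion

### 3.1 Principal findings

The coverage guarantee rests on two properties of the forecast. The weights restore expectations over conducted studies, and each term of (2.1) is bounded and continuous. The rate conditions in [1] are used only to estimate the density $g^\dagger$, an intermediate goal that coverage does not require. In particular, the same limiting coverage holds with $h=0$.

### 3.2 Limitations and future directions

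As in [1], convergence of the parameter estimates is a hypothesis, the selection ratio is known, and effects must be transportable to the replication site. The proof gives no rate of convergence and no guidance on choosing $h$ in a small meta-analysis. Such guidance would need a finite-sample analysis.

## References

1. Li Y, Tan AWM, Margoni F, Frank MC, Mathur MB. Forecasting replication study results from meta-analyses. arXiv:2611.10943, 2026.
2. Devroye L, Györfi L. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.
3. Wang C-C, Lee W-C. A simple method to estimate prediction intervals and predictive distributions: summarizing meta-analyses beyond means and confidence intervals. *Research Synthesis Methods* 2019;10:255–266.
4. Mathur MB, VanderWeele TJ. Meta-regression methods to characterize evidence strength using meaningful-effect percentages conditional on study characteristics. *Research Synthesis Methods* 2021;12:731–749.
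5. Mathur MB, VanderWeele TJ. Sensitivity analysis for publication bias in meta-analyses. *Journal of the Royal Statistical Society, Series C* 2020;69:1091–1119.
6. Beran R. Calibrating prediction regions. *Journal of the American Statistical Association* 1990;85:715–723.
7. Tian Q, Nordman DJ, Meeker WQ. Methods to compute prediction intervals: a review and new results. arXiv:2011.03065, 2020.
8. Hoeffding W. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 1952;23:169–192.
9. Dümbgen L, Zerial P. On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417, 2011.
10. Newey WK, McFadden D. Large sample estimation and hypothesis testing. In: *Handbook of Econometrics*, Volume IV, Chapter 36. Elsevier, 1994.
11. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A. Appendix

### A.1 Setup

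We use two textbook facts about convergence [11, Chapters 2 and 18].

**(F1) Slutsky's lemma.** If $V_k\to V$ in distribution and $C_k\to C$ in probability, with $C$ constant, then $\mathrm E\,H(V_k,C_k)\to\mathrm E\,H(V,C)$ for every bounded continuous $H$. The vectors may take values in any fixed subsets of Euclidean spaces, and $V_k$ and $C_k$ may be dependent.

**(F2)** If real random variables satisfy $U_k\to U$ in probability and $U$ has no atoms, then $\Pr(U_k\in B)\to\Pr(U\in B)$ for every interval $B$.

By (A3) and Bayes' rule, the distribution of $X_1$ has density $c/\omega$ with respect to that of $X$, where $c=p/\Pr(\text{published})$. Hence, for bounded measurable $\varphi$,

$$
\mathrm E[\omega_1\varphi(X_1)]=c\,\mathrm E[\varphi(X)]. \tag{A.1}
$$

Take the generic record $X$ to be independent of $\varepsilon$, and let

$$
G(y)=\Pr\bigl(\tilde\theta^\dagger+\varepsilon\le y\bigr)=\mathrm E\,\Phi\!\left(\frac{y-\tilde\theta^\dagger}{s}\right).
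$$

As a mixture of normal distribution functions, $G$ is continuous and strictly increasing.

### A.2 Proof of Proposition 1. Asymptotic coverage

*Step 1: $\hat F(Y)\to G(Y)$ in mean square.*

Write $\hat\gamma=(\hat\beta,\hat\tau_c^2,h)$ and $\gamma^\dagger=(\beta,\tau_\dagger^2,0)$. For a record $x$ with weight coordinate $\omega$, and for $\gamma=(b,v,w)$, define

$$
\psi(x,y,\gamma)=\omega\left\{\Phi\!\left(\frac{y-T(x;b,v)}{\sqrt{w^2+s^2}}\right)-G(y)\right\}.
$$

On its domain, where $\sigma>0$, $1\le\omega\le\eta$ and $v,w\ge0$, this function is jointly continuous and $|\psi|\le\eta$. By (A.1),

$$
\mathrm E\,\psi(X_1,y,\gamma^\dagger)=c\,\{G(y)-G(y)\}=0\qquad\text{for every }y. \tag{A.2}
$$

Draw indices $I$ and $I'$ uniformly from $\{1,\dots,k\}$, independently of each other and of everything else. By (2.1), $\hat F(Y)-G(Y)=\sum_i\psi(X_i,Y,\hat\gamma)\big/\sum_i\omega_i$. Since $\sum_i\omega_i\ge k$,

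$$
\mathrm E\bigl[\{\hat F(Y)-G(Y)\}^2\bigr]
\le\mathrm E\Biggl[\biggl\{\frac1k\sum_{i=1}^k\psi(X_i,Y,\hat\gamma)\biggr\}^2\Biggr]
=\mathrm E\bigl[\psi(X_I,Y,\hat\gamma)\,\psi(X_{I'},Y,\hat\gamma)\bigr]. \tag{A.3}
$$

Given the event $I\ne I'$, which has probability $1-1/k$, the triple $(X_I,X_{I'},Y)$ is distributed exactly as $(X_1,X_2,Y)$. It therefore converges to $(X_1,X_2,Y)$ in distribution. Because $\hat\gamma\to\gamma^\dagger$ in probability, (F1) shows that the right side of (A.3) tends to

$$
\mathrm E\bigl[\psi(X_1,Y,\gamma^\dagger)\,\psi(X_2,Y,\gamma^\dagger)\bigr].
$$

This limit is zero. Indeed, $X_1$, $X_2$ and $Y$ are independent, so given $Y$ the two factors are independent, and each has mean zero by (A.2).

*Step 2: Coverage.*

Let $J=\{y:\alpha/2\le G(y)\le1-\alpha/2\}$. The variable $G(Y)$ has no atoms, because $Y$ has a density and $G$ is strictly increasing. By (2.2), Step 1 and (F2),

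$$
\Pr\bigl(Y\in\widehat{\mathrm{PI}}\bigr)=\Pr\bigl\{\alpha/2\le\hat F(Y)\le1-\alpha/2\bigr\}\longrightarrow\Pr(Y\in J).
$$

Put $\pi(t)=\Pr(t+\varepsilon\in J)\in[0,1]$. By (A4), and because $\tilde\theta^\dagger+\varepsilon$ has the continuous distribution function $G$,

$$
\Pr(Y\in J)=\int\pi f,
\qquad
1-\alpha=\Pr\bigl(\tilde\theta^\dagger+\varepsilon\in J\bigr)=\int\pi g^\dagger .
$$

Subtracting, and using $\int(f-g^\dagger)=0$, we obtain

$$
|R|=\left|\int\bigl(\pi-\tfrac12\bigr)(f-g^\dagger)\right|\le\tfrac12\,\|g^\dagger-f\|_1 .
$$

Finally, suppose that $u$ is normal and $\tau_\dagger^2=\tau_c^2$. By (A1) and (A2), $u+e$ is $N(0,\tau_c^2+\sigma^2)$ given $(Z,\sigma)$. Equation (2.3) then shows that $\tilde\theta^\dagger$ is $N(z\beta,\tau_c^2)$ given $(Z,\sigma)$, and hence unconditionally. Thus $g^\dagger=f$ and $R=0$. $\square$

*Remarks.* The same proof covers two variants.

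(i) *Clustered studies.* Suppose that each $X_i$ has the distribution of a published record, but that the studies form a nonrandom partition into independent clusters of sizes $k_1,\dots,k_M$, with arbitrary dependence inside clusters. In Step 1, replace the event $I\ne I'$ by the event that $I$ and $I'$ lie in different clusters, and read $X_1,X_2$ as two independent published records. This event has probability $1-\sum_mk_m^2/k^2\ge1-\max_mk_m/k$. Proposition 1 therefore holds whenever $\max_mk_m/k\to0$, which includes the bounded clusters mentioned in [1].

(ii) *Predicting the population effect.* The result also holds for $s=0$, so that $Y=\theta^{\mathrm{rep}}$, provided $h>0$. Then $G$ is the distribution function of $\tilde\theta^\dagger$, which is still a normal mixture by (2.3). At $w=0$, read the $\Phi$ term in $\psi$ as the indicator of $T(x;b,v)\le y$. Discontinuities can now occur only where $w=0$ and $y=T(x;b,v)$. This set has probability zero under the limiting distribution, because $Y$ has a density and is independent of the records. By the continuous mapping theorem, (F1) remains true for bounded measurable $H$ that are almost surely continuous at $(V,C)$, so both steps apply unchanged.
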